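# When Can the Tail of a Compound Sum Be Simulated at Bounded Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S_M=Z_1+\dots+Z_M$, where the increments are i.i.d., real and unbounded above, and $M$ is independent of them and light-tailed. For subexponential increments, Blanchet and Li gave a strongly efficient tail estimator with a bounded expected number of steps, each of which requires a convolution integral. We show that subexponentiality is not necessary when such integrals are free, and is not sufficient for a general-purpose algorithm when they are not.

First, for Poisson or negative binomial $M$, we find the necessary and sufficient condition on the increments for strongly efficient importance sampling with a bounded expected number of steps. It rests on a sharp form of Kesten's bound.

Second, let $\mathbb P(M=2)>0$ and consider unbiased algorithms that see the increment law only through point values of its tail, density and quantile function. With a bounded expected number of evaluations, the squared coefficient of variation can be made $o(L/\log L)$ for every subexponential law, where $L=-\log\mathbb P(S_M>b)$. No fixed smaller order is attainable. On a scale of subclasses indexed by a regular modulus $\psi$, strong efficiency at bounded cost is possible if and only if $\int^\infty\psi<\infty$.

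## 1 Introduction

Let $Z,Z_1,Z_2,\dots$ be i.i.d. real random variables with law $F$, and assume that $\bar F(x)=\mathbb P(Z>x)>0$ for all $x$. Put $S_n=Z_1+\dots+Z_n$. Let $M$ be an independent non-negative integer random variable with $\mathbb EM>0$ and $\mathbb E\lambda^M<\infty$ for some $\lambda>1$. We are interested in

$$u(b)=\mathbb P(S_M>b),\qquad b\ge0 .$$

Geometric $M$ gives the waiting time in the M/G/1 queue. Poisson and negative binomial $M$ are the usual claim counts in insurance.

An unbiased estimator of $u(b)$ is *strongly efficient* if its coefficient of variation $\operatorname{cv}(b)$ is bounded in $b$. If the work per replication is bounded too, then a given relative accuracy can be reached at a price that does not grow with $b$. Our goal is to determine when this is possible.

The estimators of Asmussen, Binswanger and Højgaard (2000), Juneja and Shahabuddin (2002), Asmussen and Kroese (2006) and Dupuis, Leder and Wang (2007) were analyzed under specific assumptions on the shape of the tail. So were the refinements of Hartinger and Kortschak (2009) and Asmussen and Kortschak (2015). Blanchet and Li (2008), using the Lyapunov technique of Blanchet and Glynn (2008), assumed only that $Z$ is subexponential. They obtained strong efficiency and a termination time with exponential moments bounded in $b$.

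Their theorem leaves two questions. They regard their hypothesis as close to minimal, so one may ask what the minimal one is. Also, each of their steps needs a convolution tail and a draw from a conditional law, which they supply by numerical integration and by rejection schemes designed for each family. So one may ask whether this work can also be bounded under subexponentiality alone. General methods such as those of Li and Shi (2014) and Deo and Murthy (2021) settle neither question, because their cost bounds grow with $b$.

We answer the first question through a constant $\kappa\in[1,\infty]$, the growth rate in $n$ of the tail of $S_n$ relative to that of a fixed partial sum. Let $M$ be negative binomial with ratio $\rho$, or Poisson, in which case $\rho=0$. Strongly efficient importance sampling with a bounded expected number of steps is possible exactly when

$$\kappa<\infty\quad\text{and}\quad\rho\kappa<1 .$$

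For non-negative increments, this holds for every $\rho<1$ if and only if

$$\sup_x\frac{\mathbb P(S_{n+1}>x)}{\mathbb P(S_n>x)}\longrightarrow1\qquad\text{as }n\to\infty. \tag{1}$$

Every non-negative subexponential law satisfies (1). Some heavy-tailed laws instead have a critical value of $\rho$ strictly between 0 and 1.

The answer to the second question is negative for algorithms that learn $F$ through point evaluations, provided $\mathbb P(M=2)>0$. None of them is strongly efficient at bounded cost for all subexponential laws. Even with bias allowed, none has a rate of convergence that holds uniformly in $b$ for each such law. We find the best attainable order of the variance, and an integral test that tells which members of a scale of subclasses admit bounded cost. On the good side of the test, a single estimator with no integrals covers the continuous regularly varying, lognormal and heavy-tailed Weibull laws. The negative results concern algorithms that must serve a whole class. They do not exclude a method built for one particular law.

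Section 2 proves the sharp form of Kesten's bound and computes $\kappa$. Section 3 treats the first question. Section 4 contains the lower bounds for the second, and Section 5 gives the algorithms that match them.

## 2 A sharp form of Kesten's bound

Write $a_n=\mathbb P(M=n)$ and $p_n(x)=\mathbb P(S_n>x)$ for $x\in\mathbb R$. With $\theta=\mathbb P(Z\ge0)$ we have $p_{n+1}\ge\theta p_n$. An inequality $\mathbb P(X>x)\le C\,\mathbb P(Y>x)$ that holds for all real $x$ survives the addition of the same independent variable to $X$ and $Y$. We use these two facts freely. The letter $C$ denotes constants that do not depend on $b$, $x$ or $n$.

We call $Z$ *subexponential* if $\mathbb P(Z_1^++Z_2^+>x)\sim2\bar F(x)$ as $x\to\infty$. In that case $p_n(x)\sim n\bar F(x)$ for each $n$, and $Z$ is long-tailed, meaning that $\bar F(x-z)\sim\bar F(x)$ for each $z$ (Foss, Korshunov and Zachary (2013), Chapter 3).

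Fix $k\ge1$ and put

$$K_n=\sup_{x\in\mathbb R}\frac{p_{n+k}(x)}{p_k(x)}\in[1,\infty].$$

Then $K_{n+m}\le K_nK_m$ and $K_{n+1}\ge\theta K_n$. Hence the $K_n$ with $n\ge1$ are all finite or all infinite. If they are finite, increasing $k$ changes them only by bounded factors.

**Definition 1** *If the $K_n$ are finite for some $k$, put $\kappa=\kappa(F)=\lim K_n^{1/n}$. Otherwise put $\kappa=\infty$.*

Let

$$c_m=\limsup_{x\to\infty}\frac{p_m(x)}{m\bar F(x)} .$$

Laws with $c_2<\infty$ are called O-subexponential; see Klüppelberg (1990) and Shimura and Watanabe (2005). Thus $\kappa<\infty$ exactly when some $S_k$ is O-subexponential.

Kesten's bound says that $\kappa=1$ for subexponential laws, and Denisov, Foss and Korshunov (2010) refine it within that class. For non-negative O-subexponential laws, the bound of Shimura and Watanabe gives $\kappa\le2c_2-1$. We obtain the correct base and prefactor by applying a Lyapunov inequality to the estimator of Asmussen and Kroese (2006).

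Let $Q(t)=\inf\{x:\bar F(x)\le t\}$, so that $Q(t)>x$ if and only if $t<\bar F(x)$. Realize $Z_i=Q(U_i)$ with independent uniform $U_i$. Put $T_0=1$, $T_n=\min(U_1,\dots,U_n)$ and

$$\phi(y,t)=\min\{\bar F(y),t\}.$$

By symmetry,

$$p_n(x)=n\,\mathbb P(S_n>x,\ U_n<T_{n-1})=n\,\mathbb E\,\phi(x-S_{n-1},T_{n-1}). \tag{2}$$

This is the identity of Asmussen and Kroese, with ties broken by the uniforms.

**Theorem 1**

*i) Let $m\ge2$, $a^*\in\mathbb R$ and $c=\max\{1,\ \sup_{y>a^*}p_m(y)/(m\bar F(y))\}$. For $n=1+j(m-1)$ and all real $x$,*

$$p_n(x)\le n\,c^{\,j}\,\bar F(x)/\bar F(a^*).$$

*ii) If $c_2<\infty$, then*

$$\kappa=\max\Big\{1,\ \inf_{m\ge2}c_m^{1/(m-1)}\Big\}\le\max\{1,c_2\}.$$

*iii) If $1<\kappa<\infty$, then $\inf_{n\ge1}K_n/(n\kappa^n)>0$.*

**Proof.** i) By (2), for all $y\in\mathbb R$ and $t\in(0,1]$,

$$\mathbb E\,\phi(y-S_{m-1},\,t\wedge T_{m-1})\le\min\{t,\ p_m(y)/m\}. \tag{3}$$

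Suppose that $\phi(y,t)<\bar F(a^*)$. Then either $y>a^*$ or $\phi(y,t)=t$. In both cases the right side of (3) is at most $c\,\phi(y,t)$.

Put $\tilde\phi=\min\{1,\phi/\bar F(a^*)\}$. We have shown that

$$\mathbb E\,\tilde\phi(y-S_{m-1},\,t\wedge T_{m-1})\le c\,\tilde\phi(y,t)$$

where $\tilde\phi(y,t)<1$, and the inequality is trivial where $\tilde\phi(y,t)=1$. Iterate it $j$ times starting from $(x,1)$. Since $\phi\le\tilde\phi$, the claim follows from (2).

ii) Here we may take $k=1$. Letting $j\to\infty$ and then $a^*\to\infty$ in i) gives $\kappa\le\max\{1,c_m^{1/(m-1)}\}$. Conversely, $\kappa\ge1$ and $c_m\le K_{m-1}$, while $K_{m-1}^{1/(m-1)}\to\kappa$.

iii) We may assume that the $K_n$ are finite. Then the law of $S_k$ is O-subexponential, and its constant is $\kappa^k>1$. Applying ii) to this law gives $K_{k(m-1)}\ge m\kappa^{k(m-1)}$ for every $m$. The inequality $K_{n+1}\ge\theta K_n$ covers the other indices. ∎

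For non-negative convolution equivalent laws of index $\gamma$, one has $p_n(x)\sim n(\mathbb Ee^{\gamma Z})^{n-1}\bar F(x)$ (Embrechts and Goldie (1982)). So $\kappa=c_2=\mathbb Ee^{\gamma Z}$, and neither the base nor the factor $n$ can be lowered.If $\bar F(x)\le C\bar F(2x)$ for $x\ge0$, then $p_n(x)\le n\bar F(x/n)$ shows that $K_n$ grows at most polynomially. So $\kappa=1$ for all these laws. They include the St. Petersburg law, which is not subexponential.

On the other hand, a heavy tail with $c_2<\infty$ does not force $\kappa=1$.

**Example 1 (A long-tailed law with $1<\kappa<\infty$)** Fix $\mu>0$ and $\alpha\in(0,1]$. Let $f(t)=\alpha t^{-1-\alpha}I(t\ge1)$. For $1\le z\le t/2$ we have $f(t-z)\le(1+6z/t)f(t)$, and therefore $f*f\le2(1+3\alpha)f$.

Put $y_i=i!$ and $f_i(y)=\mu e^{-y}f(y/y_i)/y_i$. Let $Y$ have density $f_i$ on the block $[y_i,y_{i+1})$ for each $i\ge i_0$, where $i_0$ is large, and put the remaining mass at 0. Let $Z=\sigma_iY$ on block $i$ and $Z=0$ when $Y=0$, where $\sigma_{i_0}=1$ and $\sigma_{i+1}=i\sigma_iy_{i+1}$.

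For $y\ge y_i$ we have $\mathbb P(Y>y)\ge\int_y^\infty f_i\ge f_i(y)/3$. So the hazard rate of $Z$ is at most $3/\sigma_i$ beyond block $i-1$, and $Z$ is long-tailed.

Let $\sigma_iy_i\le x<\sigma_{i+1}y_{i+1}$. If $Z_1+Z_2>x$, then either both terms come from block $i$, or one of them exceeds $x-\sigma_i/(i-1)$. Since $f_i*f_i\le2\mu(1+3\alpha)f_i$, it follows that

$$p_2(x)\le\big(2e^{3/(i-1)}+2\mu(1+3\alpha)\big)\bar F(x).$$

For a lower bound, fix $t>n$ and take $x=\sigma_iy_it$ with $i\to\infty$. Then $\bar F(x)\sim\mu f(t)e^{-y_it}/y_i$. The probability that $j$ given terms come from block $i$ and add up to more than $x$ is asymptotic to $\mu^jf^{*j}(t)e^{-y_it}/y_i$. The other terms lie below block $i$ with probability tending to one. Hence

$$nc_n\ge\sum_{j=1}^n\binom nj\mu^{j-1}\frac{f^{*j}(t)}{f(t)} .$$

Fatou's lemma gives $\liminf_{t\to\infty}f^{*j}(t)/f(t)\ge j$, so $c_n\ge(1+\mu)^{n-1}$. By Theorem 1,

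$$1+\mu\le\kappa\le c_2\le1+\mu(1+3\alpha).$$

## 3 State-dependent samplers and the exact condition

A converse needs some restriction on the estimator, since the constant $u(b)$ has zero variance.

**Definition 2** *An unbiased estimator $R\ge0$ of $u(b)$ with termination time $N$ is* pathwise *if, for every $k$,*

$$\mathbb E[R;\,N\le k]\le p_1(b)+\dots+p_k(b).$$

This holds for importance sampling applied to $(M,Z_1,\dots,Z_M)$ under any change of measure, with $N$ the sampled count. It also holds for unbiased estimators that stop at the first passage over $b$ and return at most the likelihood ratio.

The estimator of Blanchet and Li is of the second kind when $Z\ge0$. For increments of both signs, its mean is the probability of a passage over $b$ by time $M$. To estimate $u(b)$ itself, we draw the count first and do not stop at the passage.

> **Algorithm 1** Choose integers $k,m\ge1$ and $\lambda>1$ with $\mathbb E\lambda^M<\infty$. Put
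> $$v(y)=\sum_{j=0}^{m-1}\lambda^{-j}p_{k+j}(y),\qquad w(y)=\mathbb E\,v(y-Z).$$
>
> **STEP 0:** Draw $N$ with $\mathbb P(N=n)=a_n\lambda^n/\mathbb E\lambda^M$. Set $y\leftarrow b$ and $R\leftarrow\mathbb E\lambda^M$.
>
> **STEP 1:** Repeat $N$ times: draw $z$ from the law $v(y-z)F(dz)/w(y)$, then set $R\leftarrow R\,w(y)/(\lambda v(y-z))$ and $y\leftarrow y-z$.
>
> **STEP 2:** Set $R\leftarrow R\,I(y<0)$ and output $R$.

STEP 1 is the transition of Blanchet and Li, with their shifted tail replaced by a fixed mixture of convolution tails. We have $\mathbb E[R;N=n]=a_np_n(b)$, so the estimator is pathwise.

Part v) of the next theorem puts no restriction on the form of the estimator. Instead, the tail is known only up to a small factor, and we count the increments generated.

**Theorem 2** *Let $M$ be negative binomial, with $a_n=\binom{n+\alpha-1}{n}(1-\rho)^\alpha\rho^n$, $\alpha>0$ and $0<\rho<1$, or let $M$ be Poisson and put $\rho=0$. The following are equivalent.*

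*i) $\kappa<\infty$ and $\rho\kappa<1$.*

*ii) For some $k$ and $C$, we have $u(b)\le Cp_k(b)$ for all $b\ge0$.*

*iii) Some pathwise estimator is strongly efficient and has $\sup_b\mathbb EN<\infty$.*

*iv) For some parameters independent of $b$, Algorithm 1 satisfies $R\le Cu(b)$ surely, and $N$ has an exponential moment.*

*v) There are $\delta>0$ and $q<\infty$ with the following property. For each $b\ge0$ there is a randomized procedure, which may depend on $F$ in any way, that serves every law $G$ with $e^{-\delta}\bar F\le\bar G\le e^\delta\bar F$. It evaluates the quantile function of $G$ at most $q$ times. With probability at least $2/3$, it returns the corresponding probability $u_G(b)$ within a factor 2.*

For Poisson $M$ and $Z\ge0$, the equivalence of i) and ii) is due to Shimura and Watanabe (2005).

**Proof.** i) ⇒ iv). Take $\lambda>\kappa$ with $\rho\lambda<1$, and take $k,m$ with $K_m\le\lambda^m$. Then $N$ has an exponential moment, and

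$$w=\lambda\,(v-p_k+\lambda^{-m}p_{k+m})\le\lambda v .$$

So the product in STEP 1 is bounded by a telescoping one. Since $v$ is non-increasing,

$$R\le\mathbb E\lambda^M\,v(b)/v(0)\le Cp_k(b)\le Cu(b)/a_k .$$

iv) ⇒ iii) is immediate.

iii) ⇒ ii). The Cauchy–Schwarz and Markov inequalities give

$$\mathbb E[R;N>k]\le(\mathbb ER^2)^{1/2}(\mathbb EN/k)^{1/2}.$$

For large $k$ this is at most $u(b)/2$ for all $b$. Hence $u(b)\le2\sum_{j\le k}p_j(b)\le Cp_k(b)$.

ii) ⇒ i). For $x\ge0$ we have $a_np_n(x)\le Cp_k(x)$, and for $x<0$ we have $p_n(x)\le p_k(x)/p_k(0)$. Thus $K_n\le C/a_{n+k}$, and $\kappa<\infty$.

Suppose that $\rho\kappa\ge1$. Then $\kappa>1$, and $a_n$ is of order $n^{\alpha-1}\rho^n$. Theorem 1 iii) now shows that $n^\alpha(\rho\kappa)^n$ is bounded, which is absurd.

i) ⇒ v). Choose $\delta$ with $\rho\kappa e^\delta<1$. Let $F_+$ have tail $\min\{1,e^\delta\bar F\}$, and mark its associated quantities with $+$. For every admissible $G$,

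$$\sum_n(1+n)a_np_n^+(b)\le\sum_n(1+n)a_ne^{\delta n}p_n(b)\le Cp_k(b)\le C'u_G(b). \tag{4}$$

Draw $(M,U_1,\dots,U_M)$ conditionally on $\sum Q_+(U_i)>b$, and return $u_+(b)\,I(\sum Q_G(U_i)>b)$. This is unbiased because $Q_G\le Q_+$. By (4), the output is at most $C'u_G(b)$, and the expected number of evaluations is at most $C'$.

Average a large fixed number of copies, and give up after $q$ evaluations. For large $q$, the inequalities of Chebyshev and Markov give v).

v) ⇒ i). Let $F'$ be the law whose tail is $\bar F$ rounded up to an integer power of $e^{-\delta/2}$. Let $G_\pi$ follow $F'$ with probability $\pi$ and equal 0 otherwise. Choose $\pi_0<1$ so close to 1 that, for $\pi\in[\pi_0,1]$, the tails of $G_\pi$ and $F'$ agree within a factor $e^{\delta/2}$. All these laws are admissible. Write $u_\pi=u_{G_\pi}(b)$.

The quantile of $G_\pi$ at $t$ is either 0 or a quantile of $F'$ at a level in $[te^{-\delta/2},te^{\delta/2}]$. So each evaluation has at most four possible answers. For a fixed random seed, the procedure therefore has at most $4^q$ possible outputs.

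Suppose that $u_1\ge5^Ju_{\pi_0}$. By continuity, there are $J+1$ values of $u_\pi$ that differ pairwise by a factor of at least 5. An output is correct for at most one of them, so $2(J+1)/3\le4^q$. Hence $u_1\le Cu_{\pi_0}$ for all $b$.

Discarding the added zeros thins the count. For our laws of $M$, the thinned probabilities at $\pi_0$ are $C_0\zeta^na_n$ with $\zeta<1$. With primes referring to $F'$, we obtain

$$u_1\le CC_0\sum_{n\le k}p_n'(b)+CC_0\zeta^ku_1 .$$

Taking $k$ large shows that $F'$ satisfies ii), and hence i). Finally, $p_n\le p_n'$ and $p_k'\le e^{k\delta/2}p_k$, so $\kappa(F)\le\kappa(F')$. ∎

For the law in Example 1, bounded-step simulation of the geometric sum is thus possible when $\rho<1/\kappa$ and impossible when $\rho\ge1/\kappa$. We next identify the non-negative laws that have no such transition. The proof uses a maximum principle in the manner of Choquet and Deny (1960).

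**Theorem 3** *Let $Z\ge0$. The conditions of Theorem 2 hold for every geometric $M$ if and only if (1) holds. In that case iv) holds for every unbounded light-tailed $M$.*

**Proof.** The first property says that $\kappa=1$. If $\kappa=1$, the proof of iv) applies to any unbounded light-tailed $M$, since $u(b)\ge a_n\theta^{n-k}p_k(b)$ for all $n\ge k$. Also, $\kappa\le\sup_xp_{n+1}(x)/p_n(x)$ for each $n$, so (1) implies $\kappa=1$.

Conversely, let $\kappa=1$. There is a $k$ such that, for each $\varepsilon>0$,

$$p_{n+m}\le C_\varepsilon e^{\varepsilon m}p_n\qquad(n\ge k,\ m\ge0). \tag{5}$$

Let $W$ be either a constant $d>0$ or an independent copy of $Z$. Put $q_n(x)=\mathbb P(S_n+W>x)$ and $\gamma_n=\sup_xq_n(x)/p_n(x)$. By (5), these suprema are finite for $n\ge k$; when $W=d$, use $q_n\bar F(d)\le p_{n+1}$. They decrease to a limit $\gamma\ge1$.

Choose $x_n$ with $q_n(x_n)/p_n(x_n)\to\gamma$. For fixed $m$,

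$$\mathbb E\big[(\gamma_{n-m}p_{n-m}-q_{n-m})(x_n-S_m)\big]=\gamma_{n-m}p_n(x_n)-q_n(x_n)=o(p_n(x_n)).$$

The integrand is non-negative. By (5) and $S_m\ge0$, the ratio $p_{n-m}(x_n-S_m)/p_n(x_n)$ is bounded away from zero. Hence

$$\frac{q_{n-m}(x_n-S_m)}{p_{n-m}(x_n-S_m)}\longrightarrow\gamma\quad\text{in probability}. \tag{6}$$

First take $W=d$. Choose $A,B$ such that the events $\{Z\le A\}$ and $\{A+d\le Z\le B\}$ have positive probability. Let $\xi_i$ and $\xi_i'$ be independent variables with the two corresponding conditional laws, and put

$$t_j=\xi_1'+\dots+\xi_j'+\xi_{j+1}+\dots+\xi_m .$$

Then $t_0\ge0$, $t_{j+1}\ge t_j+d$ and $t_m\le mB$. The law of each $t_j$ has a bounded density with respect to that of $S_m$. By (6), for large $n$ there is an outcome with

$$p_{n-m}(x_n-t_j-d)\ge(\gamma-\varepsilon)\,p_{n-m}(x_n-t_j)\qquad\text{for all }j<m .$$

Chaining these inequalities gives $p_{n-m}(x_n-mB)\ge(\gamma-\varepsilon)^mp_{n-m}(x_n)$.

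By the law of large numbers, there is an integer $l$ with $\mathbb P(S_{lm}\ge mB)\ge1/2$ for all large $m$. Then (5) gives

$$p_{n-m}(x_n-mB)\le2p_{n-m+lm}(x_n)\le2C_\varepsilon e^{\varepsilon lm}p_{n-m}(x_n).$$

Letting $m\to\infty$ and then $\varepsilon\to0$ shows that $\gamma=1$. Thus $p_n(x-d)/p_n(x)\to1$ uniformly in $x$, for every $d>0$.

Now let $W$ be a copy of $Z$. We have just shown that bounded shifts are negligible. So (6) gives $p_{n-j+1}(x_n)/p_{n-j}(x_n)\to\gamma$ for each $j$. Multiply over $0\le j<m$ and use (5) to get $\gamma^m\le C_\varepsilon e^{\varepsilon m}$. Hence $\gamma=1$, which is (1). ∎

## 4 Lower bounds for subexponential increments

We now stop treating convolution integrals as free.

**Definition 3** *An* evaluation algorithm *is a randomized procedure that knows $b$ and the law of $M$, and terminates almost surely. It learns about $F$ only by evaluating $\bar F$, $Q$ or the density at points of its choice, which may be chosen adaptively. We write $\operatorname{cost}(b)$ for the expected number of evaluations.*

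Let $\Lambda=-\log\bar F$. A *modulus* is a non-increasing function $\psi$ on $[1,\infty)$ such that $\psi(1)=1$ and $s^2\psi(s)$ is non-decreasing.

**Definition 4** *The class $\mathcal S_\psi$ consists of the continuous subexponential laws such that, for some $C$ depending on the law,*

$$\bar F(x)\bar F(z)\le C\,\psi(1+\Lambda(z))\,\bar F(x+z)\qquad(0\le z\le x). \tag{7}$$

Since $\bar F(x)\bar F(z)\le p_2(x+z)$, the modulus $\psi\equiv1$ gives all continuous subexponential laws.

Throughout this section we assume that $a_2>0$ and $\int_1^\infty\psi=\infty$. We construct laws in $\mathcal S_\psi$ for which a small share of $u(b)$ comes from two large jumps. The size of the smaller jump is hidden in one of many windows. Hiding a perturbation is the standard route to lower bounds in randomized integration; see Novak (1992) for monotone integrands. The difficulty here is to remain subexponential at every threshold.

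*Windows.* The construction has stages $i=1,2,\dots$, and $r_1=100$. At stage $i$, place $J_i=\lceil r_i\rceil$ closed intervals, called *cores*, on each of which $\psi$ has integral 1. The first core starts at $2r_i$. If a core ends at $t$, the next starts at $t+7\log t$.

The *window* of a core $I$ is the interval

$$\{s\ge r_i:\ \operatorname{dist}(s,I)\le3\log s\}.$$

The windows are disjoint and do not contain $r_i$. Let $H_i$ be twice the right end of the last window, and put $r_{i+1}=2H_i$. If $\psi\equiv1$, then $H_i$ is of order $r_i\log r_i$.

*The profile.* Fix $\delta_i\to0$ with $r_i^{-1/3}\le\delta_i\le1$. Let $\omega\in\Omega=\prod_i\{0,\dots,J_i\}$. On $[r_i,r_{i+1}]$ put $g(s)=s^{-3}$ if $\omega_i=0$. Otherwise let $I$ be core number $\omega_i$, and put

$$g(s)=\max\Big\{s^{-3},\ \delta_i\max_{t\in I}\psi(t)e^{-|s-t|}\Big\}.$$

The functions $\log\psi$ and $\log g$ are 1-Lipschitz on $[r_1,\infty)$. We have $g(s)=s^{-3}$ outside the chosen window, and $g(s)=\delta_i\psi(s)\ge2s^{-3}$ on its core. Moreover, on stage $i$,

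$$g\le\min(\psi,\delta_i),\qquad\int_{r_i}^{r_{i+1}}g\le r_i^{-2}+3\delta_i . \tag{8}$$

*The space scale.* Define

$$\chi_i(y)=\begin{cases}\sqrt y,&0\le y\le H_i^2,\\ 2H_i-\sqrt{2H_i^2-y},&H_i^2\le y\le2H_i^2,\\ 2H_i,&y\ge2H_i^2 .\end{cases}$$

This function is subadditive. Indeed, its derivative is convex and symmetric on $(0,2H_i^2)$, so its increment over an interval of length $z\le H_i^2$ is at most $\chi_i(z)$. If both arguments exceed $H_i^2$, subadditivity is trivial.

Put $b_0=1$, $\sigma_i=16\,i\,b_{i-1}$ and $b_i=2H_i^2\sigma_i$. For $b_{i-1}\le x\le b_i$, let

$$s(x)=\max\{r_i,\chi_i(x/\sigma_i)\},\qquad\bar F_\omega(x)=e^{-s(x)}g(s(x)).$$

On $[0,1]$ put $\bar F_\omega(x)=\bar F_\omega(1)^x$. The function $h(s)=s-\log g(s)$ is non-decreasing and 2-Lipschitz, and $\Lambda=h\circ s$ on $[1,\infty)$. So $F_\omega$ is an absolutely continuous law on $[0,\infty)$. The value $\bar F_\omega(b_i)=e^{-2H_i}(2H_i)^{-3}$ does not depend on $\omega$.

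**Lemma 1**

*i) Each $F_\omega$ belongs to $\mathcal S_\psi$. Also, $a_2\bar F_\omega(b)\le u(b)\le C\bar F_\omega(b)$, uniformly in $\omega$ and $b\ge0$.*

*ii) Changing $\omega_i$ from 0 to any other value increases $u(b_i)$ by at least $a_2\delta_i\bar F_\omega(b_i)/2$.*

**Proof.** i) We drop the subscript $\omega$. An interval of length at most $b_{i-1}$ in $[b_{i-1},\infty)$ meets at most two stages. By subadditivity, $s$ increases on it by at most $2\sqrt{b_{i-1}/\sigma_i}$. Hence

$$\Lambda(x+z)-\Lambda(x)\le i^{-1/2}\qquad(0\le z\le b_{i-1}\le x). \tag{9}$$

We claim that

$$\bar F(x)\bar F(z)\le8e\,g(s(z))\,\bar F(x+z)\qquad(1\le z\le x). \tag{10}$$

Let $z\in[b_{i-1},b_i]$. If $x\ge b_i$, then (10) follows from (9). So let $x<b_i$. If $z$ or $x$ lies in the interval where $s(\cdot)=r_i$, move it to the right end of that interval. This can only decrease the right side of (10).

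We may therefore write $s=s(z)=\chi_i(z/\sigma_i)$ and $s'=s(x)=\chi_i(x/\sigma_i)$. Put $t=\chi_i((x+z)/\sigma_i)$. Then $t\le s+s'\le2s'$, and (9) gives $\bar F(x+z)\ge e^{-1-h(t)}$. There are two cases.

- If $s'\le H_i/2$, then $t=\sqrt{s^2+s'^2}\le s'+s/2$. So $h(t)-h(s')\le s$.
- If $s'>H_i/2$, then $s'$ lies in no window, and $g(s')=s'^{-3}\le8g(t)$. So $h(t)-h(s')\le s+\log8$.

Since $\bar F(z)=e^{-s}g(s)$, both cases give (10).

For $z\ge1$ we have $1+\Lambda(z)\le2s(z)$, and so $g(s(z))\le4\psi(1+\Lambda(z))$. For $z\le1$, the increments $\Lambda(x+z)-\Lambda(x)$ are bounded. This proves (7).

To prove subexponentiality, let $x/2\in[b_{i-1},b_i]$ and write

$$p_2(x)=2\int_0^{x/2}\bar F(x-z)F(dz)+\bar F(x/2)^2 .$$

Use (9) for $z\le b_{i-1}$. For the remaining terms use (10), (8) and $F(dz)\le2\bar F(z)\,ds(z)$. This gives

$$\frac{p_2(x)}{\bar F(x)}\le2e^{1/\sqrt i}+32e\,(r_i^{-2}+3\delta_i)+8e\,\delta_i .$$

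The right side tends to 2, and $p_2\ge2\bar F-\bar F^2$. So $F$ is subexponential. The bound is uniform in $\omega$, and $\bar F(a^*)$ is bounded below uniformly in $\omega$ for each $a^*$. Theorem 1 i) therefore gives $u\le C\bar F$. The lower bound follows from $p_2\ge\bar F$.

ii) Call the two laws $F_0$ and $F_j$. Since $F_j$ is stochastically larger, no $p_n(b_i)$ decreases, and $p_2(b_i)$ increases by at least

$$\int(\bar F_j-\bar F_0)(b_i-y)\,F_0(dy).$$

Restrict the integral to those $y$ for which $s=s(b_i-y)$ lies in the core $I$. There the integrand is at least $e^{-s}\delta_i\psi(s)/2$, and $s(y)=2H_i-s$. Under $F_0$, the density of $s(Z)$ at $2H_i-s$ is at least

$$e^{-(2H_i-s)}(2H_i)^{-3}=e^s\bar F(b_i).$$

Since $\int_I\psi=1$, the result follows. ∎

**Theorem 4** *Assume that $a_2>0$ and $\int_1^\infty\psi=\infty$. Let $\eta$ be any positive function that tends to zero at infinity, and write $L=\log(1/u(b))$.*

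*i) For every evaluation algorithm that is unbiased on $\mathcal S_\psi$, there is an $F\in\mathcal S_\psi$ with*

$$\limsup_{b\to\infty}\ \operatorname{cost}(b)\,\big(1+\operatorname{cv}(b)^2\big)=\infty .$$

*If $\psi\equiv1$, then $F$ can be chosen so that this remains true after division by $\eta(L)L/\log L$.*

*ii) Suppose that an evaluation algorithm, possibly biased, takes a budget $m$ as input and has cost at most $m$ on $\mathcal S_\psi$. Then there is an $F\in\mathcal S_\psi$ for which its output $R$ satisfies*

$$\sup_{b,\,m}\frac{\mathbb E|R-u(b)|}{\eta(m)\,u(b)}=\infty .$$

**Proof.** Fix a stage $i$ and all the other coordinates of $\omega$. Let $J=J_i$, and let $F_0,\dots,F_J$ be the resulting laws. Run the algorithm at $b_i$ on each of them with the same random seed. Denote the outputs, costs and target values by $R_j$, $\operatorname{cost}_j$ and $u_j$.

Say that an evaluation *hits* window $j$ if it is a tail or density evaluation at a point $x$ with $s(x)$ in the window, or a quantile evaluation at $\bar F_0(x)$ for such an $x$. An evaluation hits at most one window. Unless it hits window $j$, its answers under $F_0$ and $F_j$ agree.

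In the run on $F_0$, let $\nu$ be the number of evaluations. Let $\tau_j$ be the index of the first one that hits window $j$, with $\tau_j=\infty$ if there is none. Put $\pi_j=\mathbb P(\tau_j\le\nu)$. The runs on $F_0$ and $F_j$ coincide until that hit.

i) If $l$ windows are hit, then $l\le\nu$ and the hitting times are distinct. Hence

$$\sum_{j=1}^J(\nu\wedge\tau_j)\ge l^2/2+(J-l)l\ge lJ/2 .$$

Taking expectations, we find a $j$ with

$$\pi_j\le\frac2J\,\mathbb E(\nu\wedge\tau_j)\le\frac2J\min(\operatorname{cost}_0,\operatorname{cost}_j).$$

By unbiasedness,

$$u_j-u_0=\mathbb E[R_j-R_0;\ \tau_j\le\nu]\le\sqrt{\pi_j}\,\Big(\sqrt{\mathbb ER_j^2}+\sqrt{\mathbb ER_0^2}\Big).$$

By Lemma 1, one of the laws $F_0$ and $F_j$ therefore satisfies

$$\operatorname{cost}(b_i)\,\mathbb ER^2/u(b_i)^2>c\,\delta_i^2J_i , \tag{11}$$

where $c>0$ does not depend on $i$ or $\omega$.

It remains to find one $\omega$ for which (11) holds infinitely often. Give $\Omega$ the product topology, and let $O_i$ be the set where (11) holds. A terminating run depends on only finitely many coordinates of $\omega$. By Fatou's lemma, the cost and the second moment are lower semicontinuous in $\omega$. Since $u(b_i)$ depends only on $\omega_1,\dots,\omega_i$, the set $O_i$ is open.

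Any $\omega$ can be moved into $O_i$ by changing coordinate $i$ alone. So $\bigcup_{i\ge i_0}O_i$ is open and dense for every $i_0$. By Baire's theorem, some $\omega$ belongs to infinitely many $O_i$. The first claim follows because $\delta_i^2J_i\ge r_i^{1/3}$.

If $\psi\equiv1$, then at $b_i$ the quantity $L$ is of order $r_i\log r_i$. So $J_i$ is of order $L/\log L$. The second claim follows by letting $\delta_i$ tend to zero so slowly that $\delta_i^2/\sup_{x\ge r_i}\eta(x)\to\infty$.

ii) Use the budget $m_i=\lfloor J_i/2\rfloor$. Since $\sum_j\pi_j\le\mathbb E\nu\le m_i$, some $j$ has $\pi_j\le1/2$. Then

$$\mathbb E|R_0-u_0|+\mathbb E|R_j-u_j|\ge(u_j-u_0)/2 .$$

So under one of the two laws the mean relative error exceeds $c\,\delta_i$. Choose $\delta_i$ with $\delta_i/\eta(m_i)\to\infty$, and apply Baire's theorem as before. ∎

## 5 Algorithms without integrals

We now show that both statements in Theorem 4 i) are sharp. In this section $N$ has the size-biased law $\mathbb P(N=n)=na_n/\mathbb EM$. We use the bound $u(b)\ge\bar F(b)/C$, which follows from $p_n\ge\theta^{n-1}\bar F$.

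The first algorithm combines (2) with a change of measure, an idea that goes back to Asmussen and Kroese (2006). Our change of measure is a defensive mixture (Hesterberg (1995)) with a fixed and very heavy component, as in Asmussen, Binswanger and Højgaard (2000). It acts on the uniforms and depends on neither $F$ nor $b$.

> **Algorithm 2** Let $\Psi=\int_1^\infty\psi<\infty$. Choose $\varepsilon\in(0,1)$ with $\mathbb E[M(1-\varepsilon)^{-2M}]<\infty$.
>
> **STEP 0:** Draw $N$.
>
> **STEP 1:** Draw $U_1,\dots,U_{N-1}$ independently from the density
> $$f(t)=1-\varepsilon+\varepsilon\,\frac{\psi(1-\log t)}{\Psi\,t},\qquad0<t<1 ,$$
> and set $Z_i=Q(U_i)$.
>
> **STEP 2:** Output $R=\mathbb EM\cdot\phi(b-S_{N-1},T_{N-1})\big/\prod_{i<N}f(U_i)$.

**Theorem 5** *Algorithm 2 is unbiased for every $F$, has cost $\mathbb EM^2/\mathbb EM$, and is strongly efficient for every $F\in\mathcal S_\psi$. Hence, when $a_2>0$, an evaluation algorithm that is strongly efficient at bounded cost for every $F\in\mathcal S_\psi$ exists if and only if $\int_1^\infty\psi<\infty$.*

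**Proof.** Unbiasedness follows from (2), and a run makes $N$ evaluations.

Let $F\in\mathcal S_\psi$, let $U$ be uniform, and put $Z=Q(U)$, so that $\bar F(Z)=U$. For $y>0$ let $D_y=\phi(y-Z,U)/\bar F(y)$. We claim that $D_y\le Cf(U)$.

- If $Z<0$, then $D_y\le1$.
- If $0\le Z\le y/2$, apply (7) with $x=y-Z$ and $z=Z$.
- If $Z>y/2$, then $D_y\le U/\bar F(2Z)$, and we apply (7) with $x=z=Z$.

Since $F$ is long-tailed, $D_y\to1$ pointwise as $y\to\infty$. Dominated convergence gives

$$\mathbb E[D_y^2/f(U)]\longrightarrow\mathbb E[1/f(U)]\le(1-\varepsilon)^{-1}.$$

Put $c=(1-\varepsilon)^{-2}$, and choose $a^*>0$ such that $\mathbb E[D_y^2/f(U)]\le c$ for $y>a^*$. Let $\tilde\phi=\min\{1,\phi/\bar F(a^*)\}$. Then

$$\mathbb E\big[\tilde\phi(y-Z,t\wedge U)^2/f(U)\big]\le c\,\tilde\phi(y,t)^2\qquad\text{for all }y,t .$$

Indeed, this follows from $1/f\le c$ if $\tilde\phi(y,t)=1$ or $\phi(y,t)=t$. In the remaining case $\phi(y,t)=\bar F(y)$ and $y>a^*$, so it follows from the choice of $a^*$.

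Iterating gives

$$\mathbb E[R^2\mid N=n]\le(\mathbb EM)^2c^{\,n-1}\bar F(b)^2/\bar F(a^*)^2 .$$

Since $\mathbb Ec^N<\infty$, the estimator is strongly efficient. Theorem 4 supplies the converse. ∎

The level $a^*$ appears only in the proof, and the algorithm does not need it.

**Example 2 (The classical families)** Take $\psi(s)=s^{-2}$. The heavy component of $f$ is then generated as $\exp(1-1/V)$ with $V$ uniform, so a whole run takes $O(N)$ operations. Condition (7) becomes

$$\Lambda(x+z)-\Lambda(x)\le\Lambda(z)-2\log(1+\Lambda(z))+C\qquad(0\le z\le x).$$

For continuous regularly varying tails, the left side is bounded. For lognormal tails it is $O(1+\sqrt{\Lambda(z)})$. For Weibull tails of shape $\beta<1$ it is at most $(2^\beta-1)\Lambda(z)$. Thus the same estimator is strongly efficient, at bounded expected work, for all these laws.

For the whole subexponential class, we round the quantile function and sample from the rounded event, following the idea of Dyer (2003). This is done only on a small fraction of runs, as a randomized correction to the asymptotic formula, in the spirit of Rhee and Glynn (2015).

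> **Algorithm 3** Put $\ell=\max\{3,\Lambda(b)\}$, $q=(\log\ell)/\ell$ and $A=\mathbb EM\cdot\bar F(b)$.
>
> **STEP 0:** With probability $1-q$, output $A$ and stop. Otherwise draw $N=n$.
>
> **STEP 1:** Let $t_j=\ell^{-j/(4n)}$ and $J=\lceil4n\ell/\log\ell\rceil$. Evaluate $Q(t_1),\dots,Q(t_J)$. Put $Q^+=Q(t_j)$ on $(t_j,t_{j-1}]$ and $Q^+=\infty$ on $(0,t_J]$.
>
> **STEP 2:** Compute $p^+=\mathbb P(\sum_{i\le n}Q^+(U_i)>b)$. Draw $\lceil\sqrt\ell\,\rceil$ independent copies of $(U_1,\dots,U_n)$ conditioned on this event. Let $\hat p$ be $p^+$ times the fraction of copies with $\sum_{i\le n}Q(U_i)>b$.
>
> **STEP 3:** Output $A+q^{-1}(\mathbb EM\cdot\hat p/n-A)$.

**Theorem 6** *For every $F$, Algorithm 3 is unbiased and has bounded cost. For every subexponential $F$, it satisfies $\operatorname{cv}(b)^2=o(L/\log L)$ as $b\to\infty$.*

**Proof.** Since $Q\le Q^+$, we have $\mathbb E[\hat p\mid N=n]=p_n(b)$, which gives unbiasedness. Computing $p^+$ and drawing the uniforms require no further evaluations. The cost is therefore at most

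$$1+q\,\mathbb E\big[J+N\lceil\sqrt\ell\,\rceil\big]\le C\,\mathbb EN .$$

For $t>t_J$ we have $Q^+(t)\le Q(t\ell^{-1/(4n)})$. The vector $\ell^{-1/(4n)}(U_1,\dots,U_n)$ has density at most $\ell^{1/4}$. Hence

$$p^+\le\ell^{1/4}p_n(b)+n\bar F(b).$$

Write $\beta_n=p_n(b)/(n\bar F(b))$. The conditional variance of $\hat p$ is at most $p^+p_n(b)/\sqrt\ell$, so

$$\mathbb E\bigg[\Big(\frac{\hat p}{n\bar F(b)}-1\Big)^2\,\bigg|\,N=n\bigg]\le(\beta_n-1)^2+\frac{\beta_n(\ell^{1/4}\beta_n+1)}{\sqrt\ell}.$$

For subexponential $F$, the right side tends to zero for each $n$. By Theorem 1 i), it is at most $C_\varepsilon(1+\varepsilon)^n$ for every $\varepsilon>0$. Dominated convergence gives $\mathbb E(R-A)^2=o(A^2/q)$. Finally, $u(b)$ is of the same order as $A$, and so $\ell\sim L$. ∎

Theorem 6 counts evaluations only. We make no claim about the arithmetic in STEP 2, and the output may be negative. Its role is to show that the order $L/\log L$ in Theorem 4 is exact.
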